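\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\poly}{poly}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\SETH}{\mathsf{SETH}}
\newcommand{\OV}{\textsc{OV}}
\newcommand{\mip}{\textsc{Max-IP}}

\title{A simple proof of the hardness of\\ non-stationary reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-stationary reinforcement learning, the value of a Markov decision process has to be kept up to date while its transitions change. Peng and Papadimitriou proved that, unless the strong exponential time hypothesis (SETH) is false, this takes time $(SAH)^{1-o(1)}$ per change for $S$ states, $A$ actions and horizon $H$, even when a crude approximation is enough. Their proof rests on the distributed PCP theorem. We give a short proof that uses no PCP, and indeed no outside theorem: the decision process creates the approximation gap by itself, by repeating a test that a correct solution never fails. The gap improves from $H/4$ versus $H/100$ to $H$ versus $H/100$. The reduction starts from Orthogonal Vectors, so the bound keeps its meaning after the recently announced refutations of SETH.
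\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent in reinforcement learning (RL) \cite{SB18} often faces an environment that does not stay fixed, and coping with this is the subject of \emph{non-stationary RL} (NSRL) \cite{KRRP22}. The basic computational question is whether, after a small change to a Markov decision process (MDP), one can do much better than solving it again.

Peng and Papadimitriou \cite{PP24} gave a negative answer. Suppose that each update alters two transition probabilities of one state-action pair. They showed that, under $\SETH$, it takes amortized time $(SAH)^{1-o(1)}$ to tell whether the optimal value ever reaches $H/4$ or always stays at most $H/100$. They obtain this gap from the hardness of approximating Maximum Inner Product (\mip), a theorem of Abboud, Rubinstein and Williams \cite{ARW17} whose proof uses distributed PCPs and algebraic communication protocols.

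\emph{In this paper we show that no hardness of approximation is needed as an input.} We reduce directly from the exact Orthogonal Vectors problem (\OV). The MDP is described by a five-line table, and its analysis is one geometric series.

A word on the hypothesis is in order. In October 2026, $\SETH$ was announced to be false \cite{Ope26,Cla26}; see also \cite{Gas26}. Those results would make any statement of the form ``unless $\SETH$ is false'' true for an uninteresting reason, and we do not use them. We prove that a fast algorithm for NSRL yields a subquadratic algorithm for \OV, and from it a fast algorithm for $k$-SAT. This is the implication asserted in \cite{PP24}. It also gives the lower bound under the \OV{} conjecture, which to our knowledge remains open (see \cite{Chu26}).

\subsection*{Related work}

The closest work is \cite{PP24}, which contains the only earlier proof of the theorem that we know. We keep several of its ideas. Sets are stored in batches and spread over states, actions and steps; the agent reaches a set by binary routing and then moves to a random element of it; and this experiment is repeated along the horizon. What we change is the event being amplified, which is what removes the PCP. We make no claim for the change of hypothesis alone, since distributed PCPs can also be started from \OV{} \cite{Rub18}.

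The other ingredients are standard. The reduction from SAT to \OV{} is due to Williams \cite{Wil05}. Abboud and Vassilevska Williams \cite{AV14} introduced the use of that reduction for dynamic problems: one side of the instance is stored, and the other is fed in through updates. From them we also take the devices of shrinking the instance to absorb preprocessing and of rolling a data structure back. Majewski and Pilipczuk \cite{MP26} give a recent bound of this type for exact dynamic circuit evaluation. Chatterjee, Dvo\v{r}\'ak, Henzinger and Loitzenbauer \cite{CDHL16} encode \OV{} in an MDP by letting a vector move to a random one of its coordinates, for a static question about almost-sure reachability. MDPs that hide on the order of $SAH$ alternatives appear in the statistical lower bounds of \cite{DMKV21}. Our routing rule is the de Bruijn shift, and amplifying a one-sided test by repetition is folklore.

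\subsection*{A brief overview of the main result}

In both proofs the agent picks a set $B$ from a stored collection and draws a random element of $B$, while the updates describe a second set $C$. In \cite{PP24} the agent \emph{wins} if the element lies in $C$, and otherwise tries again. Repetition separates two winning probabilities only if their ratio is large, and that ratio is what the distributed PCP supplies.

We let the agent \emph{lose} if the element lies in $C$. Otherwise it must try again, and it earns one unit of reward per step until it loses. If some $B$ is disjoint from $C$, the agent never loses. If every $B$ meets $C$, each try fails with probability at least $1/d$, where $d$ is the size of the universe, so the agent lasts at most $d$ tries in expectation. We now compare $0$ with $1/d$, and the large ratio comes for free. With tries of length $H/(100d)$, the two values are $H$ and at most $H/100$.

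One try has room for about $SAH/d$ sets $B$, and presenting a set $C$ takes $O(d^2)$ updates. As $d$ is polylogarithmic, each update does the work of about $SAH$ disjointness tests. Section~\ref{sec:hardness} gives the details.

\section{Preliminary Definitions}
\label{sec:prelim}

We use the model of \cite{PP24}. A finite horizon MDP has $S$ states, $A$ actions, $H$ steps and an initial state. If action $a$ is taken in state $s$ at step $h\in[H]$, the agent receives a reward $r_h(s,a)\in[0,1]$ and, when $h<H$, moves to a state drawn from a distribution $P_h(s,a)$. The optimal value $V^*$ is the largest expected total reward of a policy started in the initial state. We write $Q=SAH$, and logarithms are binary.

\paragraph{Updates.}
A non-stationary MDP consists of an initial MDP and $T$ updates, one per \emph{round}. An update picks one distribution $P_h(s,a)$ and transfers the probability of one next state to another. The model also allows rewards to change, but we will not need this.

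\paragraph{Algorithms.}
Algorithms run on a word RAM and may preprocess the initial MDP in time $\poly(Q)$. An algorithm has \emph{amortized runtime} $U$ if it then processes any $T$ updates in total time $O(TU)$. As usual, a lower bound of $Q^{1-o(1)}$ means that $U=Q^{1-\eps}$ is impossible for every constant $\eps>0$.

The parameters range over a \emph{polynomial family}: for each positive integer $z$ there is a tuple $(S,A,H,T)$, computable in time $\poly(z)$, with $z\le Q\le\poly(z)$ and $T\le\poly(z)$. An algorithm has to work only for the tuples of the family. Thus the lower bound applies separately to each choice of the relative sizes of $S,A,H$ and $T$.

\section{Hardness of NSRL}
\label{sec:hardness}

We prove the following form of Theorem 3.1 of \cite{PP24}.

\begin{theorem}[Main result, hardness of NSRL]
\label{thm:main}
Fix $\eps>0$ and a polynomial family with $A\ge3$ and $\min\{S,H,T\}\ge(\log SAH)^{\omega(1)}$. Unless $\SETH$ and the \OV{} conjecture are both false, no algorithm with amortized runtime $(SAH)^{1-\eps}$ can distinguish between the following cases:
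\begin{itemize}
\item $V^*=H$ at some round $t\in[T]$;
\item $V^*\le H/100$ at every round.
\end{itemize}
In particular, no such algorithm can maintain $V^*$ to within an additive error of $H/3$.
\end{theorem}

\begin{remark}[Comparison with \cite{PP24}]
\label{rem:compare}
The original theorem has $V^*\ge H/4$ in the first case, so an algorithm for its decision problem also solves ours. Its requirement $H\ge(SA)^{o(1)}$ becomes explicit here: $H\ge2^{\sqrt{\log SA}}$, for example, is enough. The original proof also assumes $SAH\le T\le\poly(SAH)$, and that $S$ exceeds the size of the \mip{} universe, which is superpolylogarithmic. Both conditions are covered by Theorem~\ref{thm:main}. Some lower bound on $S$ is unavoidable (Appendix~\ref{sec:small-S}).
\end{remark}

In the \OV{} problem we are given two lists $\mB,\mC$, each of $n$ subsets of $[d]$, and must decide whether $B\cap C=\emptyset$ for some $B\in\mB$ and $C\in\mC$. The two hypotheses are as follows.

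\begin{conjecture}[$\SETH$ \cite{IP01}]
For each $\gamma>0$ there is a $k$ such that $k$-SAT on $v$ variables has no $O(2^{(1-\gamma)v})$-time algorithm.
\end{conjecture}

\begin{conjecture}[\OV{} conjecture, polylogarithmic dimension]
\label{conj:ov}
For each $\gamma>0$ there is a $c$ such that \OV{} with $d\le(\log n)^c$ has no $O(n^{2-\gamma})$-time algorithm.
\end{conjecture}

The usual \OV{} conjecture, with $d=c\log n$, implies Conjecture~\ref{conj:ov}. So does $\SETH$, by a short argument that we recall in Appendix~\ref{sec:proofs}.

\begin{lemma}[\cite{Wil05}]
\label{lem:sat}
If Conjecture~\ref{conj:ov} is false, then so is $\SETH$.
\end{lemma}

\paragraph{Parameters.}
Take an \OV{} instance in which all sets of $\mB$ are nonempty; otherwise the answer is trivially yes. Let $w=\lceil\log S\rceil$ and assume
\begin{equation}
\min\{S,H,T\}\ge400\,d\,(d+w). \label{eq:room}
\end{equation}
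Put
\[
W=S-d-1,\qquad \ell=\Big\lfloor\frac{H}{100d}\Big\rfloor,\qquad N=W(\ell-w-1)(A-2),\qquad M=\Big\lfloor\frac{T}{400d^2}\Big\rfloor .
\]
By \eqref{eq:room} we have $W\ge S/2$, $\ell\ge H/(200d)$ and $\ell-w-1\ge\ell/2$. Also $A-2\ge A/3$. Hence
\begin{equation}
N\ge\frac{Q}{2400\,d}\qquad\text{and}\qquad M\ge\frac{T}{800\,d^2}. \label{eq:sizes}
\end{equation}

\subsection{Construction of a hard instance}

Fix nonempty sublists $\mB'$ of $\mB$ and $\mC'$ of $\mC$, with $|\mB'|\le N$ and $|\mC'|\le M$. The initial MDP depends only on $\mB'$, and the updates only on $\mC'$.

\paragraph{Horizon.}
Cut the horizon into \emph{blocks} of $\ell$ steps, the last of which may be incomplete. The \emph{position} $\tau\in[\ell]$ of a step is its index within its block.

\paragraph{States, actions and reward.}
There are $W$ routing states $0,\ldots,W-1$, there are $d$ element states $e_1,\ldots,e_d$, and there is one terminal state $\bot$. The initial state is $0$, and the actions are $0,\ldots,A-1$. The reward is $0$ in state $\bot$ and $1$ in every other state.

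\paragraph{Transitions.}
A \emph{slot} is a triple $(i,\tau,a)$ with $0\le i<W$, $w<\tau<\ell$ and $2\le a<A$. There are $N$ slots. Label each with a set $B(i,\tau,a)\in\mB'$, so that every set of $\mB'$ is used at least once. The transitions are:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
state & position & action & next state\\
\hline
$i$ & $\tau<\ell$ & $a\in\{0,1\}$ & $(2i+a)\bmod W$\\
$i$ & $w<\tau<\ell$ & $a\ge2$ & $e_u$, for $u$ uniform in $B(i,\tau,a)$\\
$e_u$ & $\tau<\ell$ & any & $e_u$\\
$e_u$ & $\tau=\ell$ & $a=0$ & $0$ if this gate is open, $\bot$ if it is closed\\
\multicolumn{3}{l}{all other cases, including state $\bot$} & $\bot$\\
\hline
\end{tabular}
\end{center}
In the second line we say that the agent \emph{plays} the set $B(i,\tau,a)$. Each state-action pair in the fourth line is a \emph{gate} of the element $u$. An element has at most one gate per complete block, so at most $H/\ell\le200d$ gates. Initially all gates are closed.

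\paragraph{Update sequence.}
Opening or closing a gate is a single update, which moves probability $1$ between $\bot$ and $0$. For each $C\in\mC'$ in turn, open all gates of the elements outside $C$, and then close them again. This takes at most $400d^2$ updates per set, so at most $T$ in all. Pad the sequence to length $T$ by toggling a transition of $e_1$ at step $1$. The agent is never in that state at that step, so the padding has no effect on $V^*$.

\subsection{Analysis}

We need two facts about the optimal value. Their short proofs are in Appendix~\ref{sec:proofs}.

\begin{lemma}[$V$-value, disjoint case]
\label{lem:yes}
If all gates of the elements of some $B\in\mB'$ are open, then $V^*=H$.
\end{lemma}

\begin{lemma}[$V$-value, intersecting case]
\label{lem:no}
If a set $C$ meets every $B\in\mB'$, and all gates of the elements of $C$ are closed, then $V^*\le H/100$.
\end{lemma}

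\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that such an algorithm exists; we may assume $\eps\le1$. By Lemma~\ref{lem:sat}, it is enough to refute Conjecture~\ref{conj:ov}.

First, one run of the algorithm on the instance above decides whether $\mB'\times\mC'$ contains a disjoint pair. If $B\cap C=\emptyset$ for such a pair, then at some round the gates of all elements outside $C$ are open, and Lemma~\ref{lem:yes} gives $V^*=H$. Suppose that there is no disjoint pair. At every round, including those at which a set is only partly loaded, the gates of all elements of some $C\in\mC'$ are closed. So Lemma~\ref{lem:no} gives $V^*\le H/100$ throughout.

Next we choose the parameters. Let $K\ge1$ be a constant such that $Q$, $T$, and the time needed to build and preprocess an initial MDP are all $O(z^K)$. Since $d\le S$ in the construction, $K$ depends only on the family and the algorithm. Given an \OV{} instance with $d\le(\log n)^c$, take $z=\lceil n^{1/(2K)}\rceil$. Then $\log Q=\Theta(\log n)$, so \eqref{eq:room} holds for large $n$. Moreover, $N\le Q=O(\sqrt n)$ and $M\le T=O(\sqrt n)$.

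Split $\mB$ into at most $2n/N$ sublists $\mB'$ of size at most $N$, and $\mC$ into at most $2n/M$ sublists $\mC'$ of size at most $M$. For each $\mB'$, build and preprocess the initial MDP once. Then run the update sequence of each $\mC'$. During a run, log the memory writes, and undo them afterwards to restore the preprocessed state; this costs a constant factor. The runs together decide the \OV{} instance. By \eqref{eq:sizes} and $Q\ge z$, the total time is
\[
O\Big(\frac nN\cdot\sqrt n+\frac nN\cdot\frac nM\cdot TQ^{1-\eps}\Big)
=O\big(n^{3/2}+d^3n^2Q^{-\eps}\big)
=O\big(d^3\,n^{2-\eps/(2K)}\big).
\]
This is $O(n^{2-\gamma})$ for $\gamma=\eps/(3K)$. Since $\gamma$ does not depend on $c$, Conjecture~\ref{conj:ov} is false.
\end{proof}

\begin{remark}
The update sequences do not depend on the algorithm's answers, so the bound holds even if each sequence is announced in advance. Under the randomized versions of the hypotheses, it also holds for randomized algorithms with error probability $1/3$: keep $O(\log n)$ independent copies of the algorithm, and decide each of the at most $n^2$ runs by majority.
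\end{remark}

\begin{remark}
The lower bounds on $S,H,T$ are used only in \eqref{eq:room}. For $d=c\log n$, that inequality holds as soon as $\min\{S,H,T\}=\omega(\log^2Q)$. This weaker condition therefore suffices under the usual \OV{} conjecture, and also under $\SETH$, which implies that conjecture by \cite{Wil05} and the sparsification lemma \cite{IPZ01}.
\end{remark}

\section{Discussion}
\label{sec:discussion}

A PCP makes a false claim fail a single test with good probability. An MDP with a polylogarithmic horizon can instead repeat a weak test, and it need not remember the agent's earlier choices, because in a no-instance every choice is risky. In our hard instances the rewards are fixed, and only $O(d^2)$ deterministic transitions ever change. The proof does rely on changing transitions, since a closed gate cuts off all future reward. It would be interesting to know whether an equally simple argument gives a gap of order $H$ when only rewards may change.

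\appendix

\section{Missing proofs from Section~\ref{sec:hardness}}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
Suppose that for some $\gamma\in(0,1)$ and every $c$, \OV{} with $d\le(\log n)^c$ can be solved in time $O(n^{2-\gamma})$. Take a $k$-CNF formula on $v$ variables, where we may assume that $v$ is even, and put $n=2^{v/2}$. The formula has $d\le(2v+1)^k$ distinct clauses, which is at most $(\log n)^{k+1}$ for large $v$. Split the variables into two halves. For each assignment to the first half, put into $\mB$ the set of clauses in which it makes no literal true. Define $\mC$ in the same way from the second half. Two half-assignments together satisfy the formula exactly when their sets are disjoint. So $k$-SAT can be solved in time $O(2^{(1-\gamma/2)v})$ for every $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Let $B=B(i,\tau,a)$. Since $i<2^w$ and $\tau-1\ge w$, we can write $i$ with $\tau-1$ binary digits. In each block the agent starts at $0$ and takes these digits as its actions, most significant first. The prefixes have value at most $i<W$, so this brings it to state $i$ at position $\tau$. There it takes action $a$ and moves to $e_u$ for some $u\in B$. It stays there until position $\ell$ and takes action $0$. The gate is open, so the next block again starts at $0$. The agent never reaches $\bot$, and it earns $1$ at each of the $H$ steps.
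\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
Fix any policy. At the start of a block the agent is at $0$ or at $\bot$, and it never leaves $\bot$. Within a block it can play at most one set. To start the next block at $0$, it must play some $B\in\mB'$ and draw an element outside $C$. Whatever the history and the choice of $B$, such a draw has probability $1-|B\cap C|/|B|\le1-1/d$. So the agent starts block $j+1$ at $0$ with probability at most $(1-1/d)^j$. A block started at $0$ pays at most $\ell$, and one started at $\bot$ pays nothing. Therefore
\[
V^*\le\ell\sum_{j\ge0}\Big(1-\frac1d\Big)^j=d\ell\le\frac H{100}. \qedhere
\]
\end{proof}

\section{Why the number of states cannot be too small}
\label{sec:small-S}

This appendix justifies the last sentence of Remark~\ref{rem:compare} and is not used in the proof of Theorem~\ref{thm:main}. Round every reward to a multiple of $1/H^2$, and every transition distribution to one whose entries are multiples of $1/(SH^2)$, with $\ell_1$ error at most $1/H^2$. Each Bellman step then changes by $O(1/H)$, so $V^*$ changes by $O(1)$. After rounding, an action is of one of $(SH)^{O(S)}$ types. For each state and step, maintain the number of actions of each type. After an update, adjust two counters and redo backward induction over the types that are present. This takes time $(SH)^{O(S)}$, which is $A^{o(1)}$ whenever $S\log(SH)=o(\log A)$. For example, if $S\approx(\log A)^{1/3}$ and $H\approx2^{\sqrt{\log A}}$, all parameters tend to infinity and yet the problem is easy.

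\end{document}
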